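\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ch}{\widehat{\mathcal{C}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ah}{\widehat{\mathcal{A}}}
\newcommand{\Nh}{\widehat{\mathcal{N}}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Spectral Filtering of Kernel Means without Source Conditions,\\ and the Cost of Cross-Validation}
\author{Claude}
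\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel mean of a distribution can be estimated by shrinking the empirical mean along the kernel PCA basis. Previous work \cite{MSS,JMLR} obtained the rate $n^{-1/2}$ for such spectral estimators under a range condition on the kernel mean and for a deterministic shrinkage parameter. We prove this rate for every distribution, every bounded kernel and every admissible filter. For the usual smooth filters, we show that the rate persists when the parameter is chosen by leave-one-out cross-validation. For the Tikhonov filter and a nonzero kernel mean, we also prove an oracle inequality with leading constant one. Its remainder is always $o(1/n)$. It is $O(n^{-3/2})$ if the RKHS contains the constants, and $O(n^{-2+\epsilon})$ for the Gaussian kernel and distributions with all moments. A counterexample shows that $o(1/n)$ cannot be improved in general. For leave-one-out tuning, this settles both parts of an open question in \cite{JMLR}.
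\end{abstract}

\section{Introduction}

Many kernel methods represent a distribution $\PP$ by its mean $\mu$ in a reproducing kernel Hilbert space (RKHS). The empirical average estimates $\mu$ at the rate $n^{-1/2}$, which is minimax for translation invariant kernels \cite{TSM}. Shrinkage often reduces its error in practice \cite{ICML}. Muandet, Sriperumbudur and Sch\"olkopf \cite{MSS} introduced a broad class of shrinkage estimators, called Spectral-KMSE, by applying a filter to the spectrum of the empirical covariance operator.

The guarantees for these estimators are weaker than those for the average they are meant to improve. The main theorem of \cite{MSS} assumes that $\mu$ lies in the range of $\CC^\beta$, where $\CC$ is the covariance operator, and gives the rate $n^{-\min\{1,\beta\}/2}$. The later analysis of the Tikhonov filter in \cite{JMLR} also uses a range condition to reach $n^{-1/2}$. Both results need a deterministic shrinkage parameter, whereas the experiments use cross-validation.

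Data-dependent parameters are understood for scalar shrinkage. There the risk exceeds that of the best fixed parameter by $O(n^{-3/2})$ \cite{JMLR}, a bound improved to $O(n^{-2})$ in \cite{US}. For the spectral estimator with a data-dependent parameter, \cite[Section 1.1]{JMLR} asks whether it is consistent, and whether its risk is at most that of the empirical average plus $O(n^{-3/2})$. We know of no earlier answer to either part.

In this work we remove the range condition and answer both parts for leave-one-out cross-validation. The first answer is yes, with the rate $n^{-1/2}$ uniformly over all distributions. The second answer is yes under mild conditions, even against the best fixed parameter, and no in general. The main tool is a stability bound that does not deteriorate as the shrinkage parameter tends to zero.

Section~\ref{sec:prelim} recalls the estimator and the known rate. Section~\ref{sec:stable} presents the stability bound, and Section~\ref{sec:theory} presents the main results. Proofs not given in the text are in the appendix.

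\section{Spectral kernel mean shrinkage estimator}\label{sec:prelim}

\textbf{Preliminaries:} Let $k$ be a bounded continuous kernel on a separable topological space, with RKHS $\HH$ and feature map $\phi(x)=k(x,\cdot)$. After rescaling, we assume $k(x,x)\le1$. For a probability measure $\QQ$, write $\QQ f=\int f\dd\QQ$, $\mu_\QQ=\QQ\phi$ and $\CC_\QQ=\QQ(\phi\otimes\phi)$. We observe an i.i.d.\ sample $x_1,\dots,x_n$ from $\PP$, with $n\ge3$ and empirical measure $\PP_n$. We write $\mu,\CC$ for $\QQ=\PP$ and $\hat\mu,\Ch$ for $\QQ=\PP_n$. A superscript $(i)$ refers to the empirical measure of the sample without $x_i$. Put $\phi_i=\phi(x_i)$, $\xi=\hat\mu-\mu$ and $\Delta=\EE\|\xi\|^2\le1/n$.

Given filter functions $g_\lambda:[0,1]\to\RR$, indexed by a subset of $(0,1]$, let $r_\lambda(\gamma)=1-\gamma g_\lambda(\gamma)$. The Spectral-KMSE is
\begin{equation}
\hat\mu_\lambda=\Ch g_\lambda(\Ch)\hat\mu=\hat\mu-d_\lambda,\qquad\text{where}\quad d_\lambda(\QQ)=r_\lambda(\CC_\QQ)\mu_\QQ,\quad d_\lambda=d_\lambda(\PP_n).
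\end{equation}
We set $r_0=0$, so that $\hat\mu_0=\hat\mu$. For the Tikhonov filter $r_\lambda(\gamma)=\lambda/(\gamma+\lambda)$, which gives the S-KMSE of \cite{JMLR}, we allow all $\lambda\in[0,\infty]$, with $r_\infty=1$.

\medskip\noindent\textbf{The known rate:} A filter family is \emph{admissible}, with qualification $\eta_0>0$, if there is $M\ge1$ such that
\[
|r_\lambda(\gamma)|\gamma^\eta\le M\lambda^\eta\qquad\text{for all }\lambda,\ \gamma\in[0,1]\text{ and }\eta\in[0,\eta_0].
\]
This is equivalent to conditions (C1)--(C3) of \cite{MSS}. If $\mu$ belongs to the range $\mathcal R(\CC^\beta)$, then \cite[Theorem 5]{MSS} gives
\begin{equation}\label{eq:old}
\|\hat\mu_\lambda-\mu\|=O_\PP\big(n^{-1/2}+\lambda^{\min\{\beta,\eta_0\}}+n^{-\min\{1,\beta\}/2}\big).
\end{equation}
The last term is of order $n^{-1/2}$ only when $\beta\ge1$. This is restrictive. For the Gaussian kernel, $\mu=\CC h$ forces $h=1$ $\PP$-almost everywhere, because the kernel embeds finite signed measures injectively. Functions in $\HH$ vanish at infinity, so this is impossible when $\PP$ has full support, as in the synthetic experiments of \cite{MSS}. In contrast, a standard fact about ranges shows that $\beta=1/2$ is always available.

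\begin{proposition}\label{prop:half}
For every $\QQ$, we have $\mu_\QQ=\CC_\QQ^{1/2}h$ with $\|h\|\le1$. Hence $\|d_\lambda(\QQ)\|\le M\lambda^{\min\{1/2,\eta_0\}}$.
\end{proposition}
\begin{proof}
Let $\iota:\HH\to L^2(\QQ)$ be the inclusion. Then $\CC_\QQ=\iota^*\iota$ and $\mu_\QQ=\iota^*1$. With the polar decomposition $\iota=U\CC_\QQ^{1/2}$, take $h=U^*1$.
\end{proof}

\section{Stability of spectral filters}\label{sec:stable}

To handle a data-dependent $\lambda$, we add one condition on the filter.

\begin{definition}
An admissible family is \emph{stable} if each $r_\lambda$ is $C^2$ and, after enlarging $M$ if necessary, $q_\lambda(\gamma)=\gamma r_\lambda(\gamma)$ satisfies
\[
(C4)\qquad |q_\lambda'(\gamma)|+\lambda|q_\lambda''(\gamma)|\le\frac{M\lambda}{\gamma+\lambda},\qquad \gamma\in[0,1].
\]
\end{definition}

\begin{proposition}\label{prop:stable}
For a stable family there is $L$, depending only on $M$, such that for every $\lambda$, every $\PP$ and every sample,
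\[
\EE\|d_\lambda-d_\lambda(\PP)\|^2\le\frac{L^2}{n},\qquad
S_\lambda:=\Big(\frac1n\sum_{i=1}^n\|d_\lambda-d_\lambda^{(i)}\|^2\Big)^{1/2}\le\frac{L}{n-1}.
\]
For the Tikhonov filter, $L=1$ works for all $\lambda\in[0,\infty]$.
\end{proposition}

The Tikhonov filter satisfies (C4), since $q_\lambda'=\lambda^2/(\gamma+\lambda)^2$. For other filters, put $w(x)=(1+x)^2r_\lambda(\lambda x)$. Since $q_\lambda(\lambda x)=\lambda xw(x)/(1+x)^2$, condition (C4) holds if $w,w',w''$ are bounded on $[0,1/\lambda]$, uniformly in $\lambda$. We check this for the algorithms in \cite{MSS}, whose admissibility is classical \cite{EHN}.

\paragraph{L2 Boosting.} Here $r_\lambda=(1-\gamma)^t$ and $\lambda=1/t$. The function $(1-x/t)^t$ and its first two derivatives are bounded in absolute value by $e^{2-x}$ on $[0,t]$, so the family is stable.

\paragraph{Accelerated L2 Boosting.} In the $\nu$-method, $r_\lambda$ is a polynomial of degree $t$, $\lambda=t^{-2}$ and $\eta_0=\nu$. For $\nu\ge2$, $w$ is a polynomial of degree $t+2$ bounded by $4M$ on $[0,t^2]$. Markov's polynomial inequality bounds $w'$ and $w''$ uniformly in $t$, so the family is stable.

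\paragraph{Iterated Tikhonov.} With a fixed number $t\ge2$ of iterations, $w(x)=(1+x)^{2-t}$, so the family is stable.

\paragraph{Truncated Singular Value Decomposition.} This filter is admissible but discontinuous. Of the theorems below, only Theorem~\ref{thm:rate}(i) applies to it.

\section{Theoretical properties of Spectral-KMSE}\label{sec:theory}

Our first result removes the last term of (\ref{eq:old}), together with the need for a range condition.

\begin{theorem}\label{thm:rate}
(i) Let the filter be admissible, and let $0<\eta<1$ and $\eta\le\eta_0$. Suppose $\mu\in\mathcal R(\CC^\eta)$; for $\eta\le1/2$ this always holds, with $\|\CC^{-\eta}\mu\|\le1$. For every $\lambda$ and $\delta>0$, with probability at least $1-e^{-\delta}$,
\[
\|\hat\mu_\lambda-\mu\|\le cM\sqrt{\frac{1+\delta}{n}}+\frac{2M}{\sqrt{1-\eta}}\,\lambda^\eta\|\CC^{-\eta}\mu\|,
\]
where $c$ is a universal constant.

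(ii) If the filter is stable, then for every $\PP$ and $\lambda$,
\[
\Big|\big(\EE\|\hat\mu_\lambda-\mu\|^2\big)^{1/2}-\|r_\lambda(\CC)\mu\|\Big|\le\frac{1+L}{\sqrt n}.
\]
\end{theorem}

Combining (i) with (\ref{eq:old}), which is needed only when $\min\{\beta,\eta_0\}\ge1$, we get
\[
\|\hat\mu_\lambda-\mu\|=O_\PP\big(n^{-1/2}+\lambda^{\min\{\max\{\beta,1/2\},\,\eta_0\}}\big)\qquad\text{whenever }\mu\in\mathcal R(\CC^\beta),\ \beta\ge0.
\]
For stable filters, (ii) identifies exactly the deterministic parameters that give risk $O(1/n)$: they are those with $\|r_\lambda(\CC)\mu\|=O(n^{-1/2})$.

We now let the data choose $\lambda$ through the leave-one-out score used in \cite{ICML,JMLR},
\[
\CV(\lambda)=\frac1n\sum_{i=1}^n\big\|\phi_i-\hat\mu_\lambda^{(i)}\big\|^2 .
\]
All choices $\hat\lambda$ are assumed measurable. The next result covers any minimizer of $\CV$ over any set of candidates containing $0$, however large.

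\begin{theorem}\label{thm:cv}
Let the filter be stable and let $\CV(\hat\lambda)\le\CV(0)$.

(i) For every sample, $\|\hat\mu_{\hat\lambda}-\hat\mu\|\le(L+\sqrt{2Ln})/(n-1)$. Hence, for every $\PP$ and $\delta>0$, with probability at least $1-e^{-\delta}$,
\[
\|\hat\mu_{\hat\lambda}-\mu\|\le\frac{1+\sqrt{2\delta}}{\sqrt n}+\frac{L+\sqrt{2Ln}}{n-1}.
\]

(ii) If also $\hat\lambda\to0$ in probability, then $n\EE\|\hat\mu_{\hat\lambda}-\hat\mu\|^2\to0$, and so $\EE\|\hat\mu_{\hat\lambda}-\mu\|^2=\Delta+o(1/n)$.
\end{theorem}

The condition in (ii) can be enforced by capping the candidates at a level that tends to zero, however slowly. For the Tikhonov filter and $\mu\ne0$, it follows from (i) and the bound
\begin{equation}\label{eq:lower}
\|d_\lambda\|\ge\frac{\lambda}{1+\lambda}\|\hat\mu\|.
\end{equation}

For this filter we can also compare $\hat\lambda$ with the best fixed parameter. The comparison involves the approximation error of the constant function and the effective dimension \cite{CDV},
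\[
\cA(\lambda)=\min_{f\in\HH}\big\{\PP(1-f)^2+\lambda\|f\|^2\big\},\qquad \cN(\lambda)=\operatorname{tr}\CC(\CC+\lambda)^{-1}.
\]

\begin{theorem}\label{thm:oracle}
For the Tikhonov filter, let $\hat\lambda$ minimize $\CV$ over $[0,\infty]$, and suppose $\mu\ne0$. Let $\lambda_n$ be the smallest $\lambda\ge(\log n)/n$ with $\cA(\lambda)(1+\cN(\lambda))\le n^2\lambda^3$. Then
\[
\EE\|\hat\mu_{\hat\lambda}-\mu\|^2\le\inf_{\lambda\in[0,\infty]}\EE\|\hat\mu_\lambda-\mu\|^2+c_\mu\rho_n\le\Delta+c_\mu\rho_n,\qquad \rho_n=\lambda_n\sqrt{\frac{\cA(\lambda_n)}{n}},
\]
where $c_\mu$ depends only on $\|\mu\|$.
\end{theorem}

\begin{corollary}\label{cor}
(i) For every $k$ and $\PP$, $\rho_n=o(1/n)$.

(ii) If $\cA(\lambda)=O(\lambda^s)$ and $\cN(\lambda)=O(\lambda^{-p})$ as $\lambda\to0$, with $0\le s\le1$ and $0<p\le1$, then $\rho_n=O\big(n^{-\frac12-\frac{2+s}{3-s+p}}\big)$. In particular, $\rho_n=O(n^{-3/2})$ for every $\PP$ if $\HH$ contains the constants.

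(iii) Let $k$ be a Gaussian kernel on $\RR^D$ and let $\PP$ have a finite moment of order $m>0$. Then $\rho_n=O\big(n^{-\frac{2m+2D}{m+2D}+\epsilon}\big)$ for every $\epsilon>0$. Thus $\rho_n=o(n^{-3/2})$ if $m>2D$, and $\rho_n=O(n^{-2+\epsilon})$ if all moments are finite.
\end{corollary}

Parts (ii) and (iii) give conditions under which the inequality asked for in \cite{JMLR} holds. Our last result shows that it can fail, and that the remainder in (i) is the best that holds for all kernels and distributions.

\begin{theorem}\label{thm:counter}
Let $k$ be the linear kernel on the unit ball of $\ell^2$, and let $\omega_n\to0$ be any sequence. There is a distribution $\PP$ with $\mu\neq0$ such that, for the Tikhonov filter and any choice of minimizers $\hat\lambda$ of $\CV$ over $[0,\infty]$,
\[
\EE\|\hat\mu_{\hat\lambda}-\mu\|^2\ge\Delta+\frac{\omega_n}{n}\qquad\text{for infinitely many }n.
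\]
\end{theorem}

\begin{remark}
(\emph{i}) In the example, $\CV$ has two nearly tied minima, and the choice between them is correlated with the sampling error. Multiple minima of leave-one-out scores occur in ridge regression \cite{SFUB}, and the cost of such a correlation is studied as excess optimism in \cite{TR}.
(\emph{ii}) Scalar shrinkage tuned by leave-one-out cross-validation does satisfy the $\Delta+O(n^{-3/2})$ bound \cite{JMLR}. Theorem~\ref{thm:counter} therefore separates scalar from spectral shrinkage.
\end{remark}

\section{Conclusion}

Spectral filtering estimates the kernel mean at the parametric rate with no assumption on the distribution, and stable filters keep this rate under leave-one-out cross-validation. For the Tikhonov filter and $\mu\ne0$, tuning costs $o(1/n)$ in risk. This is optimal in general, and the cost is much smaller in standard settings. We have not treated cross-validation for the truncated SVD, and we do not claim that the exponents in Corollary~\ref{cor}(ii)--(iii) are sharp.

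\appendix

\section{Auxiliary results}\label{app:aux}

The letter $c$ denotes constants that may change from line to line. We complexify $\HH$ when needed, and often omit the subscript $\lambda$. Note that $\PP_n-\PP_n^{(i)}=(\delta_{x_i}-\PP_n)/(n-1)$.

\paragraph{The Tikhonov filter.} This filter amounts to ridge regression of the constant function $1$, and the following identities are of a kind familiar from that setting \cite{CDV,Zhang}. For $\operatorname{Re}z>0$, put
\[
f_z(\QQ)=(\CC_\QQ+z)^{-1}\mu_\QQ,\qquad \varepsilon_z^\QQ=1-f_z(\QQ),\qquad R_z(\QQ)=z(\CC_\QQ+z)^{-1}.
\]
Then $\|R_z\|\le1$ and $d_z(\QQ)=zf_z(\QQ)=\QQ(\phi\varepsilon_z^\QQ)$. Applying $\CC_{\QQ'}+z$ to $f_z(\QQ)-f_z(\QQ')$ gives
\begin{equation}\label{eq:res}
d_z(\QQ)-d_z(\QQ')=R_z(\QQ')\,(\QQ-\QQ')(\phi\varepsilon_z^\QQ).
\end{equation}
In particular, with $\hat\varepsilon=\varepsilon_z^{\PP_n}$,
\begin{equation}\label{eq:loo}
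d_z-d_z^{(i)}=\frac{R_z^{(i)}v_i}{n-1},\qquad v_i=\phi_i\hat\varepsilon(x_i)-\PP_n(\phi\hat\varepsilon),\qquad \frac1n\sum_i\|v_i\|^2\le\PP_n|\hat\varepsilon|^2.
\end{equation}

Define $\cA_\QQ,\cN_\QQ$ by replacing $\PP$ with $\QQ$, and write $\Ah,\Nh$ when $\QQ=\PP_n$. The minimum defining $\cA_\QQ(\lambda)$ is attained at $f_\lambda(\QQ)$. In $L^2(\QQ)$ we have $\varepsilon_z^\QQ=z(\iota\iota^*+z)^{-1}1$ and $\cA_\QQ(\lambda)=\langle1,\lambda(\iota\iota^*+\lambda)^{-1}1\rangle$. Since $|\gamma+z|^2\ge(\gamma+|z|)^2/2$ for $\gamma\ge0$, it follows that
\begin{equation}\label{eq:A}
\frac{\lambda}{1+\lambda}\le\cA_\QQ(\lambda)=\QQ(\varepsilon_\lambda^\QQ)^2+\frac{\|d_\lambda(\QQ)\|^2}{\lambda}\le1,\qquad \QQ|\varepsilon_z^\QQ|^2\le2\cA_\QQ(|z|).
\end{equation}
Moreover, $\cA_\QQ(\lambda)$ is nondecreasing, while $\cA_\QQ(\lambda)/\lambda$ and $\cN_\QQ(\lambda)$ are nonincreasing. The operator regression problem in \cite[Section 4]{MSS} has minimizer $F=\CC_\QQ(\CC_\QQ+\lambda)^{-1}$, and substitution gives
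\begin{equation}\label{eq:N}
\lambda\cN_\QQ(\lambda)=\min_F\big\{\QQ\|\phi-F\phi\|^2+\lambda\|F\|_{HS}^2\big\}.
\end{equation}
Inserting the population minimizers into the empirical problems shows that $\EE\Ah\le\cA$ and $\EE\Nh\le\cN$. Finally, $\operatorname{tr}\CC\le1$ implies that $\lambda\cN(\lambda)\le1$, and that $\lambda\cN(\lambda)\to0$ as $\lambda\to0$.

\paragraph{Concentration.} By McDiarmid's inequality, $\|\xi\|\le(1+\sqrt{2\delta})/\sqrt n$ with probability at least $1-e^{-\delta}$. We also use two published results.

\begin{lemma}[{\cite[Theorem 4.1]{Pinelis}}]\label{lem:pin}
Let $\zeta$ be a Hilbert space valued function with $\PP\|\zeta\|^2\le1$ and $\|\zeta\|\le b$. For $q\ge2$, we have $(\EE\|(\PP_n-\PP)\zeta\|^q)^{1/q}\le c(\sqrt{q/n}+bq/n)$, with $c$ universal.
\end{lemma}

\begin{lemma}[{\cite[Lemma 3.6]{RCR}}]\label{lem:rcr}
Let $n>3$ and $0<\delta<1$. If $\frac9n\log\frac n\delta\le a\le\|\CC\|$, then $\CC+a\preceq2(\Ch+a)$ with probability at least $1-\delta$.
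\end{lemma}

\section{Proof of Proposition \ref{prop:stable}}

For the Tikhonov filter, use (\ref{eq:res}) with $(\QQ,\QQ')=(\PP,\PP_n)$, together with (\ref{eq:loo}) and (\ref{eq:A}); the cases $\lambda=0,\infty$ are immediate. The general case follows from the next lemma, since (C4) bounds its integral by $2M^2$. The Fourier representation in the proof is a classical device for operator Lipschitz functions \cite{AP}. We combine it with a conserved $L^2(\QQ)$ norm.

\begin{lemma}\label{lem:flow}
Let $r\in C^2[0,1]$, $F=(\gamma r(\gamma))'$ and $0<\lambda\le1$. Both bounds of Proposition~\ref{prop:stable} hold for $d(\QQ)=r(\CC_\QQ)\mu_\QQ$, with $L^2=c\int_0^1(\lambda^{-1}F^2+\lambda F'^2)\dd\gamma$ and $c$ universal.
\end{lemma}

\begin{proof}
The integral is the squared $H^1$ norm of $x\mapsto F(\lambda x)$ on $[0,1/\lambda]$. This interval has length at least one, so reflection and a cutoff extend the function to $H^1(\RR)$ with a universal loss in norm. By Cauchy--Schwarz, the extension has an integrable Fourier transform. Thus $F(\gamma)=\int e^{\ii u\gamma}\,m(\mathrm du)$ on $[0,1]$, for a complex measure $m$ with $|m|(\RR)\le L$. Since $r(\gamma)=\int_0^1F(\vartheta\gamma)\dd\vartheta$,
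\[
d(\QQ)=\int\frac{U_u(\QQ)}{u}\,m(\mathrm du),\qquad U_u(\QQ)=\int_0^ue^{\ii s\CC_\QQ}\mu_\QQ\dd s.
\]
Consider the bounded function $e_s=1+\ii U_s(\QQ)$. We have $\partial_sU_s(\QQ)=\mu_\QQ+\ii\CC_\QQ U_s(\QQ)=\QQ(\phi e_s)$. Therefore
\[
\partial_s\QQ|e_s|^2=2\operatorname{Re}\Big[\ii\iint k(x,y)e_s(x)\overline{e_s(y)}\dd\QQ(x)\dd\QQ(y)\Big]=0,
\]
so $\QQ|e_s|^2=1$ for all $s$. The difference $V_s=U_s(\QQ)-U_s(\QQ')$ satisfies $V_0=0$ and
\[
\partial_sV_s=\ii\CC_{\QQ'}V_s+(\QQ-\QQ')(\phi e_s).
\]
Since $e^{\ii s\CC_{\QQ'}}$ is unitary, Duhamel's formula gives
\[
\|d(\QQ)-d(\QQ')\|\le\int\!\!\int_0^1\big\|(\QQ-\QQ')(\phi e_{\vartheta u})\big\|\dd\vartheta\,|m|(\mathrm du).
\]
For $(\QQ,\QQ')=(\PP,\PP_n)$, the integrand has mean square at most $1/n$. For $(\QQ,\QQ')=(\PP_n,\PP_n^{(i)})$, its square averaged over $i$ is at most $(n-1)^{-2}$. Minkowski's inequality gives both bounds.
\end{proof}

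\section{Proof of Theorem \ref{thm:rate}}

(i) The claim about $\eta\le1/2$ follows from Proposition~\ref{prop:half}. Let $X_\tau=\tau\|f_\tau(\PP_n)-f_\tau(\PP)\|$. We first show that
\begin{equation}\label{eq:X}
(\EE X_\tau^q)^{1/q}\le c\sqrt{q/n}\qquad\text{for all }\tau>0,\ q\ge2.
\end{equation}
Since $X_\tau\le2\min\{1,\sqrt\tau\}$, this is clear when $\min\{1,\tau\}\le q/n$. Otherwise, apply (\ref{eq:res}) and Lemma~\ref{lem:pin} to $\zeta=\phi\varepsilon_\tau^\PP$, which satisfies $\|\zeta\|\le1+\tau^{-1/2}\le2\sqrt{n/q}$. The same argument with $\zeta=\phi$ gives (\ref{eq:X}) for $\|\xi\|$, which settles the case $\lambda=0$.

For $\lambda>0$, we dominate the filter by a mixture of Tikhonov filters. Let $\pi$ be the probability measure with density $2\eta\lambda^{2\eta}\tau^{-2\eta-1}$ on $(\lambda,\infty)$. Then
\[
\frac14\min\Big\{1,\frac\lambda\gamma\Big\}^{2\eta}\le\int\frac{\tau^2}{(\gamma+\tau)^2}\,\pi(\mathrm d\tau)\le\frac{1}{1-\eta}\Big(\frac\lambda\gamma\Big)^{2\eta}.
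\]
For the lower bound, restrict to $\tau\ge\max\{\gamma,\lambda\}$. For the upper bound, integrate $\min\{1,\tau^2/\gamma^2\}$ against the same density over $(0,\infty)$. By admissibility, $r_\lambda(\gamma)^2$ is at most $4M^2$ times the middle term. The spectral theorem and the triangle inequality in $L^2(\pi)$ now give
\[
\|d_\lambda\|\le2M\Big(\int\tau^2\|f_\tau(\PP_n)\|^2\,\pi(\mathrm d\tau)\Big)^{1/2}
\le\frac{2M\lambda^\eta}{\sqrt{1-\eta}}\|\CC^{-\eta}\mu\|+2M\Big(\int X_\tau^2\,\pi(\mathrm d\tau)\Big)^{1/2}.
\]
By Jensen's inequality and (\ref{eq:X}), the last term plus $\|\xi\|$ has $L^q$ norm at most $cM\sqrt{q/n}$. Markov's inequality with $q=2+\delta$ proves (i).

(ii) Write $\hat\mu_\lambda-\mu=-d_\lambda(\PP)+\xi-(d_\lambda-d_\lambda(\PP))$ and use Proposition~\ref{prop:stable}.\qed

\section{Proof of Theorem \ref{thm:cv}}

(i) Put $y_i=\phi_i-\hat\mu$. Then $\phi_i-\hat\mu^{(i)}=\frac n{n-1}y_i$, $\sum_iy_i=0$ and $\frac1n\sum_i\|y_i\|^2\le1$. Hence
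\begin{equation}\label{eq:Gamma}
\Gamma(\lambda):=\CV(\lambda)-\CV(0)=\frac1n\sum_i\|d^{(i)}\|^2-2T,\qquad T:=\frac1{n-1}\sum_i\langle y_i,d-d^{(i)}\rangle.
\end{equation}
By Proposition~\ref{prop:stable}, $|T|\le\frac n{n-1}S\le Ln/(n-1)^2$ for all $\lambda$. If $\Gamma(\lambda)\le0$, the triangle inequality gives
\begin{equation}\label{eq:dST}
\|d\|\le S+\sqrt{2T}.
\end{equation}
This proves the first bound. The second follows from McDiarmid's inequality.

(ii) Apply Lemma~\ref{lem:flow} with $q_\lambda$ in place of $r$, that is, to $\tilde d(\QQ)=\CC_\QQ d_\lambda(\QQ)$. Here $F=q_\lambda+\gamma q_\lambda'$, and (C4) gives $|F|\le c\lambda\log(2/\lambda)$ and $|F'|\le c$. The constant $L$ in the lemma is therefore at most $c\sqrt\lambda\log(2/\lambda)$. Next,
\[
\Ch(d-d^{(i)})=\tilde d-\tilde d^{(i)}-(\Ch-\Ch^{(i)})d^{(i)},\qquad\|\Ch-\Ch^{(i)}\|\le\frac1{n-1}.
\]
Using Proposition~\ref{prop:half} for $d^{(i)}$, we obtain $(\frac1n\sum_i\|\Ch(d-d^{(i)})\|^2)^{1/2}\le b(\lambda)/n$. Here $b$ is a deterministic function, independent of $n$, with $b(\lambda)\to0$ as $\lambda\to0$.

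Fix $\tau>0$ and split $y_i=\tau(\Ch+\tau)^{-1}y_i+\Ch(\Ch+\tau)^{-1}y_i$. The first part has mean square over $i$ at most $\tau\Nh(\tau)$. By Cauchy--Schwarz,
\[
n|T|\le c\Big(\sqrt{\tau\Nh(\tau)}+b(\lambda)/\tau\Big).
\]
Put $\lambda=\hat\lambda$, let $n\to\infty$, and then let $\tau\to0$. Since $\EE\,\tau\Nh(\tau)\le\tau\cN(\tau)\to0$, we get $nT\to0$ in probability. By (\ref{eq:dST}), $n\|d_{\hat\lambda}\|^2\to0$ in probability. This variable is bounded by (i), so its mean also tends to zero.\qed

\section{Proof of Theorem \ref{thm:oracle}}

Let
\begin{equation}\label{eq:ell}
\ell(\lambda)=\|\hat\mu_\lambda-\mu\|^2-\|\xi\|^2=\|d\|^2-2\langle\xi,d\rangle,\qquad \bar d=\frac1n\sum_id^{(i)}.
\end{equation}
We have $|\ell|\le5$, $\lambda_n\le2n^{-1/2}$ and, by (\ref{eq:A}), $\rho_n\ge1/(2n^2)$. We may therefore assume that $n$ exceeds a threshold depending only on $\|\mu\|$. In this section, $c$ is universal.

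\paragraph{Step 1: large parameters can be discarded.} If $0\le\zeta\le b$, Bernstein's inequality gives $\PP_n\zeta\le2\PP\zeta+cb\lambda_n$ with probability at least $1-n^{-5}$, because $\lambda_n\ge(\log n)/n$. Apply this to $\zeta=(\varepsilon^\PP_{\lambda_n})^2$, which is at most $6\cA(\lambda_n)/\lambda_n$ by (\ref{eq:A}). Apply it also to $\zeta=\|R_{\lambda_n}(\PP)\phi\|^2\le1$. By the variational formulas for $\Ah$ and $\Nh$ and McDiarmid's inequality, there is an event $\Omega$ of probability at least $1-3n^{-5}$ on which
\[
\Ah(\lambda_n)\le c\cA(\lambda_n),\qquad\Nh(\lambda_n)\le c(1+\cN(\lambda_n)),\qquad\|\xi\|\le c\sqrt{\lambda_n}\le\|\mu\|/2.
\]

Let $\lambda\ge\lambda_n$. Since $\Ch\preceq\Ch^{(i)}+1/n$, we have $(R^{(i)})^2\preceq R^{(i)}\preceq2\lambda(\Ch+\lambda)^{-1}$. Thus $\frac1n\sum_i\|R^{(i)}y_i\|^2\le2\lambda\Nh(\lambda)$. By (\ref{eq:loo}), the monotonicity of $\Ah(\lambda)/\lambda$ and $\Nh$, and the definition of $\lambda_n$, on $\Omega$ we have
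\[
|T|\le\frac cn\sqrt{\lambda\Nh(\lambda)\Ah(\lambda)}\le c\lambda\lambda_n,\qquad S^2\le\frac{\Ah(\lambda)}{(n-1)^2}\le c\lambda\lambda_n^2.
\]
Also $|T|$ and $S$ are always at most $c/n$. Together with (\ref{eq:lower}), this gives, on $\Omega$ and for all $\lambda\in[\lambda_n,\infty]$,
\[
J:=|T|+S^2+\|\xi\|S\le c\lambda_n\min\{\lambda,1\},\qquad\|d\|\ge\tfrac14\|\mu\|\min\{\lambda,1\}.
\]
Set $a=K\lambda_n$, where $K$ is a large universal multiple of $\|\mu\|^{-2}$. For large $n$ we have $a\le\|\mu\|^2\le\|\CC\|$. On $\Omega$, every $\lambda>a$ satisfies $\|d\|^2>4J$, and hence $\Gamma(\lambda)\ge\frac12\|d\|^2-S^2-2|T|>0$. So $\hat\lambda\le a$ on $\Omega$.

Since $x_i$ is independent of $d^{(i)}$, for fixed $\lambda$ we have
\[
\EE\langle\xi,d\rangle=\EE\frac1n\sum_i\langle\phi_i-\mu,d-d^{(i)}\rangle=\EE\Big[\frac{n-1}nT+\langle\xi,d-\bar d\rangle\Big]\le\EE J.
\]
For $\lambda>a$, this gives $\EE\ell(\lambda)\ge-cn^{-5}=\EE\ell(0)-cn^{-5}$. As $\hat\lambda$ minimizes $\Gamma$, we conclude that
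\begin{equation}\label{eq:reduce}
\EE\ell(\hat\lambda)\le\inf_{\lambda\in[0,\infty]}\EE\ell(\lambda)+2\,\EE\sup_{\lambda\le a}|\Gamma(\lambda)-\ell(\lambda)|+cn^{-5}.
\end{equation}

\paragraph{Step 2: reduction to a centered sum.} Put $Y_i=d_z^{(i)}(x_i)-\PP d_z^{(i)}$ and $W(z)=\frac1n\sum_iY_i$. Substituting $y_i=\phi_i-\mu-\xi$ in (\ref{eq:Gamma}) gives
\[
\Gamma(\lambda)=\frac1n\sum_i\|d^{(i)}\|^2+\frac{2n}{n-1}\big(W(\lambda)-\langle\xi,\bar d\rangle\big).
\]
For $\lambda\le a$, we have $\|d\|^2\le a\Ah(a)$ and $S^2\le\Ah(a)/(n-1)^2$. Therefore
\[
|\Gamma-\ell|\le3|W|+2\|d\|S+S^2+3\|\xi\|S+\frac{2\|\xi\|\|d\|}{n-1}\le3|W|+\frac cn\sqrt{\Ah(a)}\big(\sqrt a+\|\xi\|\big).
\]
By Cauchy--Schwarz and $a\ge1/n$, the last term has mean at most $ca\sqrt{\cA(a)/n}$.

\paragraph{Step 3: the second moment of $W$.} We use the leave-two-out argument of \cite{RW}. Let $\operatorname{Re}z>0$ and $|z|\le2a$. We have $d_z^{(1)}(x_1)-z=-z\hat\varepsilon(x_1)-(d_z-d_z^{(1)})(x_1)$, and $Y_1$ is this variable centered with respect to $x_1$. By exchangeability, (\ref{eq:loo}) and (\ref{eq:A}),
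\[
\EE|Y_1|^2\le c(|z|^2+n^{-2})\cA(a).
\]
For $i=1,2$, define $Y_i'$ as $Y_i$ with $d_z^{(i)}$ replaced by $d_z^{(12)}$, which omits both $x_1$ and $x_2$. Then $Y_i$ and $Y_i'$ have mean zero in $x_i$. Also, $Y_1'$ does not depend on $x_2$, and $Y_2'$ does not depend on $x_1$. Hence
\[
|\EE Y_1\overline{Y_2}|=\big|\EE(Y_1-Y_1')\overline{(Y_2-Y_2')}\big|\le\EE|Y_1-Y_1'|^2\le\EE\big\|\CC^{1/2}(d_z^{(1)}-d_z^{(12)})\big\|^2.
\]
Apply Lemma~\ref{lem:rcr} to $x_3,\dots,x_n$ with $\delta=n^{-5}$, which is allowed because $K$ is large. On the resulting event,
\[
\|\CC^{1/2}R_z^{(12)}\|^2\le2\sup_{\gamma\ge0}\frac{(\gamma+a)|z|^2}{|\gamma+z|^2}\le6a.
\]
Using (\ref{eq:loo}) for the sample $x_2,\dots,x_n$, we get $|\EE Y_1\overline{Y_2}|\le ca\cA(a)/n^2+4n^{-5}$. By (\ref{eq:A}), the first term absorbs the second. Thus
\begin{equation}\label{eq:W}
\EE|W(z)|^2\le c\cA(a)\Big(\frac{|z|^2}n+\frac a{n^2}\Big).
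\end{equation}

\paragraph{Step 4: the supremum.} The function $W$ is holomorphic on $\operatorname{Re}z>0$. By Cauchy's formula, $\sup_{[b/2,b]}|W|^2$ is at most $c$ times the average of $|W|^2$ over the circle $|z-3b/4|=b/2$. Apply (\ref{eq:W}) and sum over the $O(\log n)$ values $b=a,a/2,a/4,\dots$ needed to cover $[n^{-4},a]$. For $\lambda\le n^{-4}$, (\ref{eq:A}) gives $|W(\lambda)|\le2n^{-2}$. Since $a\ge(\log n)/n$,
\[
\EE\sup_{\lambda\le a}|W(\lambda)|^2\le c\cA(a)\Big(\frac{a^2}n+\frac{a\log n}{n^2}\Big)+4n^{-4}\le\frac{ca^2\cA(a)}n.
\]
Finally, $a\sqrt{\cA(a)/n}\le K^{3/2}\rho_n$. Combining this with Step 2 and (\ref{eq:reduce}) proves the theorem.\qed

\section{Proof of Corollary \ref{cor}}

(i) Since $\lambda(1+\cN(\lambda))\to0$ and $\cA\le1$, for each $\epsilon>0$ the value $\lambda=\epsilon n^{-1/2}$ eventually satisfies the conditions defining $\lambda_n$. So $\lambda_n=o(n^{-1/2})$.

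(ii) A large multiple of $n^{-2/(3-s+p)}$ satisfies those conditions, which gives the rate. If $1\in\HH$, then $\cA(\lambda)\le\lambda\|1\|^2$, so we may take $s=p=1$.

(iii) Choose a real Schwartz function $\chi$ whose Fourier transform is supported in the unit ball, with $\chi(0)=1$ and all derivatives of orders $1,\dots,\lceil m\rceil$ vanishing at $0$. Then $|1-\chi(x)|^2\le c|x|^m$. The spectral density of $k$ is bounded below on the unit ball, so $\|\chi(\cdot/R)\|^2\le cR^D$ for $R\ge1$. Hence $\cA(\lambda)\le c(R^{-m}+\lambda R^D)$. The choice $R=\lambda^{-1/(m+D)}$ gives $s=m/(m+D)$.

Next, cover the ball of radius $R$ by a grid of mesh $h\le1$. Let $F$ be the orthogonal projection onto the span of the derivatives of $\phi$ of order less than $j$ at the grid points. Each derivative of $\phi$ is bounded in $\HH$, so Taylor's formula and (\ref{eq:N}) give
\[
\lambda\cN(\lambda)\le c_j\big(R^{-m}+h^{2j}+\lambda(R/h)^D\big).
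\]
With $h=\lambda^{1/(2j)}$, this yields $p=D/(m+D)+D/(2j)$. Take $j$ large and apply (ii).\qed

\section{Proof of Theorem \ref{thm:counter}}

Here $\phi(x)=x$, and the excess risk over $\Delta$ is $\EE\ell(\hat\lambda)$, with $\ell$ as in (\ref{eq:ell}). We first construct a distribution for one sample size.

\begin{lemma}\label{lem:stage}
Let $\QQ$ be finitely supported in the unit ball, and let $0<5\alpha\le\QQ(\{0\})$. There is $c_*>0$ with the following property. For every sufficiently large perfect square $n$, one can move mass $5\alpha$ from $0$ to finitely many points orthogonal to the support of $\QQ$, so that the resulting $\PP$ has $\|\mu\|\ge\alpha$ and $n\EE\ell(\hat\lambda)\ge c_*$ for every choice of minimizer.
\end{lemma}

\begin{proof}
\textbf{Construction.} Put $m=\sqrt n$ and $\theta=n^{-1/4}$, and write $\lambda=t\theta^2$. Take orthonormal vectors $e',e'',e_0,\dots,e_m$ orthogonal to the support of $\QQ$. The nonzero atoms of $\PP$ form four groups:
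\begin{itemize}
\item[$\mathsf O$:] the nonzero atoms of $\QQ$, with unchanged masses;
\item[$\mathsf A$:] the points $\psi e'+\theta ue''$ with $(\psi,u)=(0,\theta-1),(\frac13,2),(\frac23,-1)$, each of mass $\alpha$;
\item[$\mathsf B$:] the points $\pm e_1,\dots,\pm e_m$, each of mass $\alpha/(2m)$;
\item[$\mathsf D$:] the point $\alpha^{-1}\sqrt b\,\theta^2e_0$, of mass $\alpha$.
\end{itemize}
To define $b$, let $f_{\mathsf O}=\CC_\QQ^{-1}\mu_\QQ$, with the inverse taken on the span of $\mathsf O$. Let $\sigma=t/(t+\alpha)$ and
\[
h(t)=\Big(\|f_{\mathsf O}\|^2+\frac{81}{25}\Big)t^2+\frac{\alpha^2t^2}{(t+6\alpha)^2}+\alpha(\sigma^2-2\sigma)+b,\qquad t\ge0.
\]
The second term has second derivative at least $-1/9$. The third equals $\alpha^3/(t+\alpha)^2-\alpha$ and is convex. So $h$ is strongly convex. As $h'(0)=-2$, it has a unique minimizer $t_*>0$. We choose $b>0$ so that $h(t_*)=0$.

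Extend $\psi$ and $u$ by zero outside $\mathsf A$. Then
\[
\PP\psi=\alpha,\quad\PP\psi^2=\tfrac59\alpha,\quad\PP(\psi u)=0,\quad\PP u=\alpha\theta,\quad\PP u^2=\alpha(6-2\theta+\theta^2).
\]
In particular, $\|\mu\|\ge\alpha$. By Theorem~\ref{thm:cv}(i) and (\ref{eq:lower}), there is $t_1>t_*$ such that $\hat t=\hat\lambda/\theta^2\le t_1$ with probability tending to one. All error terms below are uniform over $t\le t_1$.

\textbf{Three fluctuations.} Let $N_j$ be the number of observations equal to $\pm e_j$, and let $Y_j$ be the sum of their signs. Define
\[
G=\sqrt n(\PP_n-\PP)\big[u(1-\tfrac95\psi)\big],\quad Z=\sqrt n(\PP_n-\PP)\big[f_{\mathsf O}+\tfrac95\psi\big],\quad V=\theta^3\sum_{j=1}^m(Y_j^2-N_j).
\]
The pair $(G,Z)$ has a centered normal limit with covariance $\alpha(\frac45\cdot\frac35+\frac15\cdot\frac65)=\frac{18}{25}\alpha>0$. Put $\delta_j=N_j/m-\alpha$. Then $\EE\delta_j^2\le\alpha\theta^2$, and $\max_j|\delta_j|\to0$ in probability by Chernoff's bound. Given everything except the signs, the variables $Y_j^2-N_j$ are independent and centered, with variances $2N_j(N_j-1)$ and fourth moments $O(N_j^4)$. By Lyapunov's theorem, $V$ tends conditionally to $N(0,2\alpha^2)$. Since $(G,Z)$ does not depend on the signs, $(G,Z,V)$ has a normal limit in which $V$ is independent of $(G,Z)$.

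The four groups span orthogonal subspaces, which are invariant under $\Ch$ and every $\Ch^{(i)}$. So $\|d\|^2$, $\langle\xi,d\rangle$ and $T$ are sums over the groups, and we expand each contribution.

\textbf{Groups $\mathsf O$ and $\mathsf A$.} The first is fixed and finite dimensional, so $d_{\mathsf O}=\lambda(f_{\mathsf O}+O_\PP(\theta^2))$. Write $d_{\mathsf A}=\lambda(a_1e'+\theta^{-1}a_2e'')$. The normal equations are
\[
(\PP_n\psi^2+\lambda)a_1+\PP_n(\psi u)a_2=\PP_n\psi,\qquad\PP_n(\psi u)a_1+(\PP_nu^2+t)a_2=\PP_nu.
\]
They give
\[
a_1=\frac95+O_\PP(\theta^2),\qquad\frac{a_2}\theta=\frac{\alpha+\theta G}{t+6\alpha-2\alpha\theta}+O_\PP(\theta^2).
\]
Since $\langle\xi,e''\rangle=O_\PP(\theta^3)$, we obtain $n\langle\xi,d_{\mathsf O}+d_{\mathsf A}\rangle=tZ+o_\PP(1)$. We also obtain
\[
n\|d_{\mathsf O}+d_{\mathsf A}\|^2=\Big(\|f_{\mathsf O}\|^2+\frac{81}{25}\Big)t^2+\frac{t^2}{(t+6\alpha)^2}\Big(\alpha^2+2\alpha\theta G+\frac{4\alpha^3\theta}{t+6\alpha}\Big)+O_\PP(\theta^2).
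\]

\textbf{Group $\mathsf D$.} The eigenvalue of $\Ch$ along $e_0$ is $O(\theta^4)$, and $\langle\xi,e_0\rangle=O_\PP(\theta^4)$. Hence $\|d_{\mathsf D}\|=O(\theta^2)$ and $n\langle\xi,d_{\mathsf D}\rangle=o_\PP(1)$. For $t\ge\theta^{3/2}$, we have $n\|d_{\mathsf D}\|^2=b+O_\PP(\theta^2/t)$.

\textbf{The term $T$ outside $\mathsf B$.} The groups $\mathsf O,\mathsf A,\mathsf D$ have a fixed number of atoms. With probability tending to one, each such atom $x$ has mass at least a constant $c_1>0$ under $\PP_n$ and every $\PP_n^{(i)}$. Then $\langle x,R^{(i)}x\rangle\le\lambda/c_1$ and $|\hat\varepsilon(x)|\le c_1^{-1/2}$. The components of $y_i$ and $v_i$ in these groups are thus combinations of the atoms with bounded coefficients. By (\ref{eq:loo}),
\begin{equation}\label{eq:T}
T=\frac{1}{(n-1)^2}\sum_i\langle y_i,R^{(i)}v_i\rangle,
\end{equation}
so these groups contribute $O_\PP(\lambda)=O_\PP(\theta^2)$ to $nT$.

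\textbf{Group $\mathsf B$.} Here $\xi_{\mathsf B}=\hat\mu_{\mathsf B}=\frac1n\sum_jY_je_j$ and $d_{\mathsf B}=\frac1n\sum_j\sigma_jY_je_j$, where $\sigma_j=t/(t+\alpha+\delta_j)$. Both vectors have norm $O_\PP(\theta^2)$. Thus, in the $\mathsf B$ part of (\ref{eq:T}), replacing $y_i$ by $x_i$ and $v_i$ by $x_i\hat\varepsilon(x_i)$ changes $nT$ by $O_\PP(\theta^2)$. If $x_i=\pm e_j$, then $\langle x_i,R^{(i)}x_i\rangle=\sigma_j+O_\PP(\theta^2)$, uniformly in $i$. The sum of $\hat\varepsilon(x_i)$ over these $i$ is $N_j-Y_j^2/(N_j+tm)$, and $\sum_jY_j^2/N_j=O_\PP(m)$. Therefore
\[
nT_{\mathsf B}=\frac1n\sum_j\sigma_jN_j+O_\PP(\theta^2).
\]
Expand $\sigma_j$ and $\sigma_j^2$ to first order in $\delta_j$. The coefficients are bounded uniformly in $t$, and the remainders are $O(\delta_j^2)$. Each of
\[
\frac1n\sum_jN_j-\alpha,\qquad\frac1n\sum_jN_j\delta_j,\qquad\frac1n\sum_j(Y_j^2-N_j)\delta_j,\qquad\frac1n\sum_j(N_j+Y_j^2)\delta_j^2
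\]
is $O_\PP(\theta^2)$. Indeed, the first is a binomial fluctuation and equals $\frac1m\sum_j\delta_j$. The second equals $\frac1m\sum_j(\alpha\delta_j+\delta_j^2)$. The third is controlled by its conditional variance given the counts, and the fourth by its conditional mean. It follows that
\[
n\|d_{\mathsf B}\|^2=\sigma^2(\alpha+\theta V)+O_\PP(\theta^2),\qquad nT_{\mathsf B}=\alpha\sigma+O_\PP(\theta^2),\qquad n\langle\xi,d_{\mathsf B}\rangle=\alpha\sigma+o_\PP(1).
\]

\textbf{The selected parameter.} Since $\|d\|=O_\PP(\theta^2)$ and $S\le1/(n-1)$, equation (\ref{eq:Gamma}) gives $n\Gamma=n\|d\|^2-2nT+O_\PP(\theta^2)$. Adding the groups, for $t\ge\theta^{3/2}$ we get
\[
n\Gamma=h(t)+\theta\,\Xi(t)+O_\PP(\theta^2/t),\qquad\Xi(t)=\frac{2\alpha t^2}{(t+6\alpha)^2}G+\sigma^2V+\frac{4\alpha^3t^2}{(t+6\alpha)^3}.
\]
The function $h$ is nonnegative and vanishes only at $t_*$. So the minimizers of $n\Gamma$ on $[\theta^{3/2},t_1]$ tend to $t_*$ in probability, and the minimum there is $\theta\,\Xi(t_*)+o_\PP(\theta)$. On $[0,\theta^{3/2}]$ we have $n\Gamma\ge-2nT\ge-O_\PP(\theta^{3/2})$ and $\Gamma(0)=0$, so the minimum there is $o_\PP(\theta)$. As $\Xi(t_*)$ has a nondegenerate normal limit,
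\[
\hat t=t_*\mathbf 1\{\Xi(t_*)<0\}+o_\PP(1),\qquad n\Gamma(\hat\lambda)=o_\PP(1).
\]

\textbf{The risk.} The expansions above also give $n\ell=n\Gamma-2tZ+o_\PP(1)$ on $[0,t_1]$. Hence
\[
n\ell(\hat\lambda)=-2t_*Z\,\mathbf 1\{\Xi(t_*)<0\}+o_\PP(1).
\]
By Theorem~\ref{thm:cv}(i), $n|\ell(\hat\lambda)|\le c(1+\sqrt n\|\xi\|)$, which is bounded in $L^2$. We may therefore pass to expectations. Let $(Z_\infty,\Xi_\infty)$ be the normal limit of $(Z,\Xi(t_*))$, and let $\varphi$ be the density of $\Xi_\infty$. Gaussian integration by parts gives
\[
n\EE\ell(\hat\lambda)\longrightarrow2t_*\operatorname{Cov}(Z_\infty,\Xi_\infty)\,\varphi(0)>0.
\]
The limit is the same for every sequence of choices of minimizers, so half of it serves as $c_*$.
\end{proof}

We now build a single distribution. Start with $\QQ_0=\delta_0$ and $n_0=1$. Given $\QQ_{l-1}$ and $n_{l-1}$, apply Lemma~\ref{lem:stage} with $5\alpha=2^{-l}n_{l-1}^{-4}$; enough mass remains at $0$ for this. Choose a large perfect square $n_l>n_{l-1}$ such that $\omega_{n_l}+1/n_l\le c_*$, and let $\QQ_l$ be the distribution given by the lemma.

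The $\QQ_l$ converge in total variation to a distribution $\PP$, and $\QQ_l$ is within $n_l^{-4}$ of $\PP$. The mean of $\PP$ is nonzero, since its projection onto the span of the support of $\QQ_1$ is $\mu_{\QQ_1}$. At sample size $n_l$, the laws of the sample under $\QQ_l$ and $\PP$ differ by at most $n_l^{-3}$ in total variation, and the two means differ by at most $2n_l^{-4}$. Since $\ell$ is bounded and $2$-Lipschitz in $\mu$,
\[
n_l\,\EE_\PP\,\ell(\hat\lambda)\ge\omega_{n_l}+n_l^{-1}-O(n_l^{-2})\ge\omega_{n_l}
\]
for all large $l$.\qed

\end{document}
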